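# Differential flatness of linear systems in Hilbert spaces: a characterization by the cost of fast null controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear time-invariant systems $\dot z=Az+Bu$ on separable Hilbert spaces are differentially flat in the Gevrey sense. Here $A$ generates a $C_0$-semigroup and $B$ may be unbounded. Flatness of order $\sigma>1$ means that Gevrey trajectories and a freely assignable output determine each other through series of time derivatives with coefficients of size $C^{n+1}/n!^\sigma$. We prove that this holds if and only if Gevrey initial states can be steered to rest in every time $T\le1$ at the cost $\exp(CT^{-1/(\sigma-1)})$, relative to a Gevrey norm. For analytic semigroups the criterion is ordinary null controllability with this cost. Nothing is assumed about the spectrum or the number of inputs. As applications, we characterize the positions of point actuators that make a one-dimensional heat equation flat. We also show that the heat equation on a smooth bounded domain, actuated on a smooth interior subdomain, has a flat output that uses only the temperature and its first time derivative on that subdomain.

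## 1. Introduction

A finite-dimensional linear system is flat if and only if it is controllable [2, 3]. For partial differential equations, flatness has been established one model at a time. The constructions use a power series in one space variable [4, 6], combined with separation of variables on cylinders and boxes [5, 7], or modal expansions [7]. Martin, Rosier and Rouchon [5, 6] deduced null controllability from such parametrizations. In the opposite direction, Woittennek and Mounier [8] related controllability to freeness of a system module for networks of one-dimensional equations with commensurate lengths. Null controllability, however, is known in many settings where no variable can be separated [9, 10]. To our knowledge, no general result produces a flat output from it.

In-domain actuation shows why a criterion is needed. Zheng and Zhu [1] treat a heat equation with interior point actuators by attaching a basic output to each actuator, so that the forced zero dynamics is solved by a series. They expect the approach to extend to many other distributed systems. Their series produce trajectories, but it is not settled whether an output of this kind can be recovered from the trajectory. The answer turns out to depend on the positions of the actuators.

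We extend the finite-dimensional equivalence to linear time-invariant systems on separable Hilbert spaces (Theorem 6). For an analytic semigroup and $\sigma>1$, it reads

$$
\text{flat of Gevrey order }\sigma\iff\text{null controllable in every time }T\le 1\text{ at the cost }e^{CT^{-1/(\sigma-1)}} .
$$

For an arbitrary $C_0$-semigroup, the same holds with null controllability required only of Gevrey states, the cost being measured against a Gevrey norm. In this generality the flat output may involve all time derivatives of the state and the input. For the heat equation with distributed interior control, we reduce it to an expression of first order in time (Theorem 8).

The proof passes through a Bézout identity, a familiar expression of controllability [8, 12]. The identity gives an entire family of projections, and a flat output amounts to a basis of their ranges. Holomorphic bases exist by the Grauert–Bungart theorem [13], but without growth bounds they do not define differential operators. The main step is to construct a basis and its dual with the same order of growth as the projections.

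Section 2 fixes the setting. Section 3 constructs the bases. Section 4 treats motion planning and proves the equivalence. Section 5 applies it to heat equations with in-domain actuation, and Section 6 concludes.

## 2. Problem Setting

All Hilbert spaces are real and separable, and are complexified when a complex variable $s$ appears. A complex system is regarded as a real one. Fix $\sigma>1$ and put

$$
\rho=\frac1\sigma,\qquad \gamma=\frac1{\sigma-1},\qquad\text{so that}\quad \frac{\gamma}{1+\gamma}=\rho .
$$

The constant $C$ may change from line to line.

Let $A$ generate a $C_0$-semigroup on $X$. Fix a real $\beta$ in its resolvent set, and let $X_{-k}$ be the completion of $X$ for the norm $\|(\beta-A)^{-k}z\|$. Let $U\neq\{0\}$ and $B\in\mathcal L(U,X_{-1})$. We consider

$$
\dot z=Az+Bu. \tag{1}
$$

This form covers distributed, point and boundary actuators, and no admissibility of $B$ is needed. For $z(0)=z_0\in X$ and $u\in L^2(0,T;U)$, the mild solution is continuous in $X_{-1}$. We say that $u$ *steers $z_0$ to rest in time $T$* if $z(T)=0$.

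Let $W=\{(z,u)\in X\times U: Az+Bu\in X\}$, with the graph norm, and define $D(s)\in\mathcal L(W,X)$ by

$$
D(s)(z,u)=sz-Az-Bu .
$$

Denote by $\mathcal O(H_1,H_2)$ the set of series $F(s)=\sum_nF_ns^n$ with $F_n\in\mathcal L(H_1,H_2)$ and $\|F_n\|\le C^{n+1}/n!^\sigma$. Equivalently, $F$ is entire, has real coefficients, and satisfies

$$
\|F(s)\|\le Ce^{C|s|^\rho}. \tag{2}
$$

These classes are stable under sums, products and the transposition $F^{\mathsf T}(s)=\sum_n F_n^*s^n$.

For an open interval $\mathcal I$, let $\mathcal G(\mathcal I;H)$ consist of the smooth functions $f:\mathcal I\to H$ such that

$$
|f|_{\varepsilon,\mathcal J}=\sup_{n\ge0}\ \sup_{t\in\mathcal J}\frac{\|f^{(n)}(t)\|}{\varepsilon^n n!^\sigma}<\infty
$$

for every $\varepsilon>0$ and every compact $\mathcal J\subset\mathcal I$. This class contains all Gevrey functions of order less than $\sigma$. Similarly, the space $X^\sigma$ of *Gevrey states* consists of those $z$ in the domain of every power of $A$ for which

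$$
|z|_\varepsilon=\sup_{n\ge0}\frac{\|A^nz\|}{\varepsilon^nn!^\sigma}<\infty\quad\text{for all }\varepsilon>0 .
$$

An element $F\in\mathcal O$ acts on $\mathcal G$ by $F(\partial_t)f=\sum_n F_nf^{(n)}$. The inequality $(n+k)!\le2^{n+k}n!\,k!$ and the Leibniz rule give, for all small $\varepsilon$ and scalar $\chi$,

$$
|F(\partial_t)f|_{2^\sigma\varepsilon,\mathcal J}\le C|f|_{\varepsilon,\mathcal J},\qquad 
|\chi f|_{2\varepsilon,\mathcal J}\le|\chi|_{\varepsilon,\mathcal J}\,|f|_{\varepsilon,\mathcal J}. \tag{3}
$$

The action is local in time, and products of series correspond to compositions.

A *trajectory* on $\mathcal I$ is a function $h=(z,u)\in\mathcal G(\mathcal I;W)$ with $D(\partial_t)h=0$.

**Definition 1.** System (1) is *flat of order $\sigma$* if there are a Hilbert space $Y$, $P\in\mathcal O(Y,W)$ and $R\in\mathcal O(W,Y)$ such that, on every open interval $\mathcal I$, the maps

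$$
(z,u)=P(\partial_t)y,\qquad y=R(\partial_t)(z,u)
$$

are mutually inverse bijections between $\mathcal G(\mathcal I;Y)$ and the set of trajectories. The function $y$ is a *flat output*.

**Problem 1.** Find a necessary and sufficient condition for (1) to be flat of order $\sigma$.

**Remark 1.** In the language of [1], a flat output has trivial zero dynamics. The forced zero dynamics $y=y^d$ has exactly one solution, $P(\partial_t)y^d$, and no evolution equation has to be integrated to find it.

Null controls give preimages under $D(s)$.

**Lemma 1.** *Let $u$ steer $z_0\in X$ to rest in time $T\le1$. Then $\hat h(s)=\int_0^Te^{-st}(z(t),u(t))\,dt$ is entire with values in $W$, and*

$$
D(s)\hat h(s)=z_0,\qquad \|\hat h(s)\|_W\le C(1+|s|)^2e^{T|s|}\big(\|z_0\|+\|u\|_{L^2}\big).
$$

*Proof.* The solution is bounded in $X_{-1}$ by $C(\|z_0\|+\|u\|_{L^2})$ and satisfies (1) in $X_{-2}$. Integration by parts gives $(s-A)\hat z=z_0+B\hat u$. Hence

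$$
\hat z=(\beta-A)^{-1}\big((\beta-s)\hat z+z_0+B\hat u\big)\in X,\qquad A\hat z+B\hat u=s\hat z-z_0\in X .
$$

These formulas yield both the holomorphy and the estimate. $\square$

## 3. Flat Output Design Based on Bézout Identities and Entire Projections

We first show that one-sided inverses on discs can be replaced by a single entire one. The dyadic correction below is an analogue, for Taylor coefficients, of the iteration of Lebeau and Robbiano [9].

**Lemma 2.** *Let $F\in\mathcal O(H_1,H_2)$. Suppose that for every $r\ge1$ there is a holomorphic $\Phi^{(r)}$ on $|s|<r$ with $F\Phi^{(r)}=I$ and $\|\Phi^{(r)}\|\le e^{Cr^\rho}$. Then $F\Phi=I$ for some $\Phi\in\mathcal O(H_2,H_1)$. The same holds for left inverses.*

*Proof.* Taking real parts of the coefficients, we may assume that $\Phi^{(r)}$ is real. The norm $[G]_r=\sum_n\|G_n\|r^n$ is submultiplicative. It is not increased by the truncation $\tau_n$ that keeps the terms of degree less than $n$. Put $n_j=2^j$ and $r_j=n_j^\sigma$. By Cauchy's inequalities there is $M\ge1$ with

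$$
[F]_{r_j}\le M^{n_j},\qquad[\Phi^{(3r_j)}]_{r_j}\le M^{n_j}\qquad(j\ge0).
$$

Define polynomials by $\Psi_0=0$ and

$$
\Psi_{j+1}=\Psi_j+\tau_{n_j}\big(\Phi^{(3r_j)}(I-F\Psi_j)\big).
$$

Then $\deg\Psi_{j+1}<n_j$, and

$$
I-F\Psi_{j+1}=F\cdot(1-\tau_{n_j})\big(\Phi^{(3r_j)}(I-F\Psi_j)\big)=O(s^{n_j}).
$$

Consequently $\Psi_{j+2}-\Psi_{j+1}=O(s^{n_j})$. The $\Psi_j$ are therefore truncations of one formal series $\Phi$, and $F\Phi=I$.

Let $a_j=1+[\Psi_j]_{r_j}$. The recursion gives $1+[\Psi_{j+1}]_{r_j}\le2M^{2n_j}a_j$. Since $r_{j+1}=2^\sigma r_j$, the degree bound implies $a_{j+1}\le K^{n_j}a_j$ with $K=2^{\sigma+1}M^2$. Thus $a_{j+1}\le K^{2n_j}$. For $n_{j-1}\le n<n_j$ we obtain

$$
\|\Phi_n\|\le a_{j+1}r_{j+1}^{-n}\le K^{4n}n^{-\sigma n}\le K^{4n}/n!^\sigma .
$$

So $\Phi\in\mathcal O$. The statement on left inverses follows by transposition. $\square$

By a *projection* we mean an element $\Pi\in\mathcal O(H,H)$ with $\Pi^2=\Pi$. The rank of $\Pi(s)$ is independent of $s$, because nearby idempotents are similar. Write $\Pi\sim\Pi'$ if $\Pi=PR$ and $\Pi'=RP$ for some $P,R\in\mathcal O$. This is an equivalence relation, compatible with direct sums. Moreover, $\Pi+\Pi'\sim\Pi\oplus\Pi'$ whenever $\Pi\Pi'=\Pi'\Pi=0$.

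We show that every projection is equivalent to an identity. In finite rank we remove zeros one at a time, as in Potapov's factorization of matrix functions [14].

**Lemma 3.** *If $\Pi$ has finite rank $m$, then $\Pi\sim I_{\mathbb R^m}$.*

*Proof.* We use the following division property: if $G$ is entire, $g\in\mathcal O$ is scalar with $g(0)=1$, and $gG$ satisfies (2), then $G$ satisfies (2). Indeed,

$$
\log^+\|G\|\le\log^+\|gG\|+\log^+|1/g| .
$$

By Jensen's formula, the mean of the last term on $|s|=2r$ is at most that of $\log^+|g|$. The subharmonic function $\log^+\|G\|$ thus has mean $O(r^\rho)$ on that circle, and the Poisson inequality gives the claim.

*Step 1: elementary factors.* Let $a\ne0$ with $\operatorname{Im}a\ge0$, and let $v\in\mathbb C^m$ be a nonzero row, real if $a$ is real. We construct a real matrix polynomial $N$ such that

$$
vN(a)=0,\qquad\|N(s)-I\|\le C\big(|s/a|+|s/a|^2\big), \tag{4}
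$$

with an absolute constant $C$. Its determinant is $1-s/a$ if $a$ is real, and $(1-s/a)(1-s/\bar a)$ otherwise.

For real $a$, take $N=I-(s/a)\,v^{\mathsf T}v/|v|^2$.

Otherwise write $a=|a|(c+i\kappa)$ and $\xi=s/|a|-c$. After multiplying $v$ by a scalar and making a real orthogonal change of basis, we have $v=(1,i\eta,0,\dots,0)$ with $0\le\eta\le1$. Put

$$
M(s)=\begin{pmatrix}\xi^2+\kappa^2&-\eta\xi/\kappa\\0&1\end{pmatrix}\ \text{ if }\eta\le\kappa,\qquad
M(s)=\begin{pmatrix}\xi&\eta\kappa\\-\kappa/\eta&\xi\end{pmatrix}\ \text{ if }\eta>\kappa .
$$

In both cases $(1,i\eta)M(a)=0$ and $\det M=(1-s/a)(1-s/\bar a)$. As a polynomial in $s/|a|$, $M$ has coefficients bounded by an absolute constant. Hence $N=M(s)M(0)^{-1}\oplus I_{m-2}$ has the required properties. If $m=1$, take $N=\xi^2+\kappa^2$.

*Step 2: removal of zeros.* Choose constant operators $J:\mathbb R^m\to H$ and $L:H\to\mathbb R^m$ with $L\Pi(0)J=I$. Set $V_0=L\Pi$ and $\delta=\det(V_0J)$. Then $\delta\in\mathcal O$ and $\delta(0)=1$.

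Suppose that a real entire $V_{k-1}$ has been constructed, with $\det(V_{k-1}J)$ dividing $\delta$. If $V_{k-1}(s)$ is onto for all $s$, stop. Otherwise let $a_k$ be a point of least modulus at which it is not onto, with $\operatorname{Im}a_k\ge0$. Take $v\neq0$ with $vV_{k-1}(a_k)=0$, real if $a_k$ is real, and let $N_k$ be the factor from Step 1.

Since $\det N_k$ has a simple zero at $a_k$, the range of $N_k(a_k)$ is $\ker v$. It therefore contains the range of $V_{k-1}(a_k)$, and $\operatorname{adj}N_k(a_k)\,V_{k-1}(a_k)=0$. The same holds at $\bar a_k$ by conjugation. Thus $V_k=N_k^{-1}V_{k-1}$ is real and entire, and

$$
\delta=\det(V_kJ)\,\det N_1\cdots\det N_k .
$$

The $a_k$ are therefore among the zeros of $\delta$, counted with multiplicity, and Jensen's formula gives $\#\{k:|a_k|\le r\}\le Cr^\rho$. Because $\rho<1$, it follows that

$$
\sum_k\frac1{|a_k|}<\infty,\qquad\sum_k\log\Big(1+\frac{Cr}{|a_k|}\Big)\le C'r^\rho .
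$$

By (4), the product $Q=N_1N_2\cdots$ converges locally uniformly and belongs to $\mathcal O$.

*Step 3: the basis.* On any given disc, for $k$ large, $V_k(s)$ is onto and $N_{k+1}N_{k+2}\cdots$ is invertible. Hence $R=Q^{-1}V_0$ is entire and onto at every point. This is also true if the process stops.

Since $R\Pi=R$, the operator $R(s)$ maps the range of $\Pi(s)$ bijectively onto $\mathbb C^m$. Let $P(s)$ be the inverse of this bijection, so that $RP=I$ and $PR=\Pi$. Near any point, $P=\Pi J_0(RJ_0)^{-1}$ for a suitable constant $J_0$, so $P$ is entire. Finally,

$$
(\det Q)\,R=(\operatorname{adj}Q)\,V_0,\qquad \delta P=\Pi J\operatorname{adj}(V_0J)\,Q .
$$

By the division property, $P,R\in\mathcal O$. For later use we note that $LP=V_0P=Q$. $\square$

In infinite rank no determinant is available. We take bases on discs from the Beurling–Lax–Halmos theorem, as in Tolokonnikov's lemma (see [15]), and superpose nearly orthogonal parts of them. The last step is Eilenberg's swindle (see [16]).

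**Lemma 4.** *If $\Pi$ has infinite rank, then $\Pi\sim I_{\ell^2}$.*

*Proof.* For $j\ge1$ let $r_j=2^j$, and let $M_j=e^{Cr_j^\rho}$ bound $\|\Pi\|$ on $|s|\le4r_j$.

*Step 1: bases on discs.* Let $\mathcal H^2$ denote the Hardy space of the disc $|s|<4r_j$. The subspace $\mathcal N=\Pi\,\mathcal H^2(H)$ is closed and invariant under multiplication by $s$. By the Beurling–Lax–Halmos theorem [17, Ch. V], $\mathcal N=\Theta_j\mathcal H^2(Y_j)$, where $Y_j=\mathcal N\ominus s\mathcal N$, $\Theta_j(s)y=y(s)$, $\|\Theta_j(s)\|\le1$, and multiplication by $\Theta_j$ is isometric.

For $f\in\mathcal H^2(H)$ write $\Pi f=\Theta_jg$. The map $f\mapsto g$ has norm at most $M_j$ and commutes with multiplication by $s$. It is therefore multiplication by a holomorphic function $\Lambda_j$, and

$$
\|\Lambda_j(s)\|\le M_j,\qquad\Theta_j\Lambda_j=\Pi,\qquad\Lambda_j\Theta_j=I,\qquad\Lambda_j\Pi=\Lambda_j .
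$$

In particular, $Y_j$ is infinite-dimensional. It is invariant under conjugation of Taylor coefficients, so we can identify it with $\ell^2$ in such a way that $\Theta_j$ is real.

*Step 2: polynomial approximation.* Let $p_j$ be the Taylor polynomial of $\Theta_j$ of degree $d_j=\lceil\log M_j\rceil+1\le Cr_j^\rho$. The $n$th coefficient of $\Theta_j$ has norm at most $(4r_j)^{-n}$. Hence

$$
\|\Lambda_j(s)p_j(s)-I\|\le M_j4^{-d_j}\le\tfrac14\qquad(|s|\le r_j). \tag{5}
$$

Since $\log^+x\le\sigma x^\rho$, we also have, with $C$ independent of $j$,

$$
\|p_j(s)\|\le2\max(1,|s|/r_j)^{d_j}\le2e^{C|s|^\rho}\qquad(s\in\mathbb C). \tag{6}
$$

*Step 3: superposition.* Let $(e_k)$ be the standard basis of $\ell^2$. We choose distinct indices $k(j,n)$, $j,n\ge1$, such that for $i\neq j$ and all $l,n\ge1$,

$$
\sup_{|s|\le r_j}\big|\langle\Lambda_j(s)p_i(s)e_{k(i,l)},e_{k(j,n)}\rangle\big|\le2^{-j-l-n-2}. \tag{7}
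$$

To do so, enumerate the pairs $(j,n)$ and choose the indices one after another. Each new index is subject to finitely many conditions, and in each of them the other basis vector is already fixed. If $G$ is a norm-continuous operator function on a compact set and $e$ is fixed, the sets $\{G(s)e\}$ and $\{G(s)^*e\}$ are compact. Thus $\langle G(s)e,e_k\rangle$ and $\langle G(s)e_k,e\rangle$ tend to zero uniformly in $s$, and every sufficiently large index will do.

Define isometries of $\ell^2$ by $\iota_je_n=e_{k(j,n)}$, and put

$$
E=\Pi\sum_{i\ge1}2^{-i}p_i\iota_i .
$$

By (6), $E\in\mathcal O(\ell^2,H)$. Summing (7) over $l$ and $n$ gives $\|\iota_j^*\Lambda_jp_i\iota_i\|\le2^{-j-2}$ for $i\ne j$ and $|s|\le r_j$. Together with (5), this yields

$$
\|2^j\iota_j^*\Lambda_j(s)E(s)-I\|\le\tfrac12\qquad(|s|\le r_j).
$$

So $E$ has a holomorphic left inverse on $|s|<r_j$ of norm at most $2^{j+1}M_j$. Lemma 2 provides $L\in\mathcal O$ with $LE=I$. Since $\Pi E=E$, we may replace $L$ by $L\Pi$.

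*Step 4: absorption.* Write $I_\infty=I_{\ell^2}$. The projections $EL$ and $\Pi-EL$ annihilate each other, and $EL\sim I_\infty$. Hence $\Pi\sim(\Pi-EL)\oplus I_\infty$. As $I_\infty\sim I_\infty\oplus I_\infty$, we get

$$
\Pi\sim\Pi\oplus I_\infty .
$$

Let $\Pi^\infty$ be the diagonal action of $\Pi$ on $\ell^2(H)$. It has the same norm as $\Pi$ at every point, so it belongs to $\mathcal O$. We have $I_\infty\sim\Pi^\infty\oplus(I-\Pi)^\infty$ and $\Pi\oplus\Pi^\infty\sim\Pi^\infty$. Therefore $\Pi\oplus I_\infty\sim I_\infty$, and the lemma follows. $\square$

## 4. Motion Planning

To match the Gevrey order with the cost exponent without loss, we need transition functions with sharp bounds in short time.

**Lemma 5.** *For $0<T\le1$ there is a probability density $\psi_T\in\mathcal G(\mathbb R;\mathbb R)$, supported in $[T/3,2T/3]$, with the following properties. For every $\varepsilon>0$,*

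$$
\|\psi_T^{(n)}\|_{L^1}\le e^{C_\varepsilon T^{-\gamma}}\varepsilon^nn!^\sigma\qquad(n\ge0). \tag{8}
$$

*The function $\hat\psi_T(s)=\int\psi_T(t)e^{ts}dt$ satisfies*

$$
|\hat\psi_T(s)|\ge e^{-2T^{-\gamma}}\qquad\big(|s|\le\tfrac12T^{-1-\gamma}\big). \tag{9}
$$

*Proof.* Fix a probability density $\psi$ supported in $[1/3,2/3]$, of Gevrey order strictly between $1$ and $\sigma$. For every $\varepsilon>0$ we have $\|\psi^{(k)}\|_{L^1}\le K_\varepsilon\varepsilon^kk!^\sigma$. Let $N=\lceil T^{-\gamma}\rceil\le2T^{-\gamma}$, and let $\psi_T$ be the $N$-fold convolution of $(N/T)\psi(Nt/T)$.

The multinomial coefficients $n!/(k_1!\cdots k_N!)$ sum to $N^n$, and there are at most $2^{n+N}$ of them. So some decomposition $n=k_1+\dots+k_N$ satisfies $k_1!\cdots k_N!\le2^{n+N}N^{-n}n!$. Placing $k_i$ derivatives on the $i$th factor gives

$$
\|\psi_T^{(n)}\|_{L^1}\le(2^\sigma K_\varepsilon)^N(2^\sigma\varepsilon)^nn!^\sigma\,(TN^{\sigma-1})^{-n}.
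$$

Since $TN^{\sigma-1}\ge1$ and $\varepsilon$ is arbitrary, (8) follows.

For $|w|\le1/2$ we have $|\hat\psi(w)-1|\le e^{1/3}-1<1/2$. As $\hat\psi_T(s)=\hat\psi(sT/N)^N$, this proves (9). $\square$

The transition function $\chi_T(t)=\int_t^\infty\psi_T$ equals $1$ for $t\le T/3$ and $0$ for $t\ge2T/3$. For $n\ge1$ we have $|\chi_T^{(n)}|\le\|\psi_T^{(n)}\|_{L^1}$, so

$$
|\chi_T|_{\varepsilon,\mathcal J}\le e^{C_\varepsilon T^{-\gamma}}. \tag{10}
$$

We can now solve Problem 1.

**Theorem 6.** *Let $A$ generate a $C_0$-semigroup on $X$, let $B\in\mathcal L(U,X_{-1})$, and let $\sigma>1$ and $\gamma=1/(\sigma-1)$. The following are equivalent.*

*(a) System (1) is flat of order $\sigma$.*

*(b) The Bézout identity $D(s)\Phi(s)=I$ has a solution $\Phi\in\mathcal O(X,W)$.*

*(c) There are $\varepsilon,C>0$ such that every $z_0\in X^\sigma$ can be steered to rest in every time $T\in(0,1]$ with $\|u\|_{L^2}\le e^{CT^{-\gamma}}|z_0|_\varepsilon$.*

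*When they hold, one can take $Y=U$. They are implied by the next condition, and are equivalent to it if the semigroup is analytic.*

*(d) There is $C>0$ such that every $z_0\in X$ can be steered to rest in every time $T\in(0,1]$ with $\|u\|_{L^2}\le e^{CT^{-\gamma}}\|z_0\|$.*

*Proof.* **(a) ⇒ (c).** For $z_0\in X^\sigma$, the function $h(t)=(e^{tA}z_0,0)$ is a trajectory on $(0,\infty)$. For $t\le1$,

$$
\|h^{(n)}(t)\|_W\le C\big(\|A^nz_0\|+\|A^{n+1}z_0\|\big).
$$

Hence $|h|_{2^\sigma\varepsilon,\mathcal J}\le C|z_0|_\varepsilon$ for $\varepsilon\le1$ and $\mathcal J\subset(0,1]$. Consider the trajectory

$$
\tilde h=P(\partial_t)\big(\chi_T\,R(\partial_t)h\big).
$$

It equals $h$ on $(0,T/3)$ and vanishes after $2T/3$, so its input steers $z_0$ to rest. For a sufficiently small $\varepsilon$, depending only on $P$ and $R$, the estimates (3) and (10) give $\sup_t\|\tilde h(t)\|_W\le e^{CT^{-\gamma}}|z_0|_\varepsilon$.

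**(c) ⇒ (b).** For $z\in X$ put $S_Tz=\int\psi_T(t)e^{tA}z\,dt$. Then

$$
A^nS_Tz=(-1)^n\int\psi_T^{(n)}(t)e^{tA}z\,dt .
$$

By (8), $S_Tz\in X^\sigma$ and $|S_Tz|_\varepsilon\le e^{CT^{-\gamma}}\|z\|$. The control of least norm that steers $S_Tz$ to rest in time $T$ depends linearly on $z$. Lemma 1 therefore gives an entire function $F_T$ with values in $\mathcal L(X,W)$ such that

$$
D(s)F_T(s)=S_T,\qquad\|F_T(s)\|\le(1+|s|)^2e^{T|s|+CT^{-\gamma}} .
$$

Define also

$$
G_T(s)z=\Big(\int\psi_T(t)\int_0^te^{(t-\tau)s}e^{\tau A}z\,d\tau\,dt,\ 0\Big).
$$

From $(s-A)\int_0^te^{(t-\tau)s}e^{\tau A}z\,d\tau=e^{ts}z-e^{tA}z$ we obtain

$$
D(s)G_T(s)=\hat\psi_T(s)I-S_T,\qquad\|G_T(s)\|_{\mathcal L(X,W)}\le C(1+|s|)e^{T|s|}.
$$

Given $r\ge1$, choose $T=(2r)^{-1/(1+\gamma)}$, so that $T^{-\gamma}=2rT=(2r)^\rho$. By (9),

$$
\Phi^{(r)}=(F_T+G_T)/\hat\psi_T
$$

is a holomorphic right inverse of $D$ on $|s|<r$, of norm at most $e^{Cr^\rho}$. Lemma 2 gives (b).

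**(b) ⇒ (a).** The function $\Pi=I-\Phi D$ is a projection, and the range of $\Pi(s)$ is $\ker D(s)$. Since

$$
\ker D(\beta)=\{((\beta-A)^{-1}Bu,u):u\in U\},
$$

its rank is $\dim U$. By Lemma 3 or Lemma 4 there are $P\in\mathcal O(U,W)$ and $R\in\mathcal O(W,U)$ with

$$
RP=I,\qquad PR=I-\Phi D .
$$

Then $DP=D\Pi P=0$. So $P(\partial_t)y$ is a trajectory for every $y$, and $R(\partial_t)P(\partial_t)y=y$. For every trajectory $h$, the second identity gives $P(\partial_t)R(\partial_t)h=h$.

**Condition (d).** It implies (c), because $\|z_0\|\le|z_0|_\varepsilon$. Conversely, an analytic semigroup satisfies $\|A^ne^{TA/2}\|\le C^{n+1}n!\,T^{-n}$. Since $x^n/n!^{\sigma-1}\le\exp((\sigma-1)x^\gamma)$ for $x\geq0$, every $z_0\in X$ satisfies

$$
e^{TA/2}z_0\in X^\sigma,\qquad|e^{TA/2}z_0|_\varepsilon\le e^{C_\varepsilon T^{-\gamma}}\|z_0\| .
$$

Taking $u=0$ on $(0,T/2)$ and applying (c) on $(T/2,T)$ proves (d). $\square$

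**Remark 2.** Set-point control follows in the usual way. For equilibria $h_0,h_1\in\ker D(0)$, the reference $y=\chi_TR(0)h_0+(1-\chi_T)R(0)h_1$ produces a trajectory that leaves $h_0$ and reaches $h_1$ exactly, within time $T$.

**Remark 3.** Each known cost estimate of the form (d) now gives a flat output. The cost $e^{C/T}$, and hence flatness of order $2$, holds for:

- the heat equation on a smooth bounded domain, controlled on a set of positive measure [18];
- the heat equation on $\mathbb R^d$, controlled on a thick set [19], where the spectrum is continuous;
- the Stokes system on a smooth bounded domain, controlled on an open subset [20].

**Remark 4.** Without analyticity, (a) does not imply (d). If $\sum_n\Phi_ns^n$ solves (b) for the heat equation controlled on an open set $\omega$, then $\sum_n i^{-n-1}\Phi_ns^n$ solves it for $z_t=i\Delta z+i1_\omega u$. This Schrödinger equation is thus flat of order $2$ on every smooth bounded domain, for every nonempty open $\omega$. If the domain is a disc and $\omega$ stays away from the boundary, eigenfunctions concentrating at the boundary rule out (d).

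## 5. Case Study: Heat Equations with In-Domain Actuation

### 5.1. Point actuators

The model of [1] is

$$
z_t=z_{xx}-\sum_{j=1}^mu_j\,\delta_{x_j},\qquad z_x(0,t)=k_0z(0,t),\qquad z_x(1,t)=-k_1z(1,t), \tag{11}
$$

with $X=L^2(0,1)$, $x_j\in(0,1)$, $k_0,k_1\ge0$ and $k_0+k_1>0$. The operator $A$ is self-adjoint. Its eigenvalues $-\lambda_n$, with $0<\lambda_1<\lambda_2<\cdots$, are the zeros of

$$
q(s)=\Big(\frac{k_0k_1}{\sqrt s}+\sqrt s\Big)\sinh\sqrt s+(k_0+k_1)\cosh\sqrt s .
$$

These zeros are simple, $\sqrt{\lambda_n}=(n-1)\pi+O(1/n)$, and $|q'(-\lambda_n)|\to1/2$. Let $\phi_n$ be the normalized eigenfunctions, and let $b_n$ be the row $(\phi_n(x_1),\dots,\phi_n(x_m))$.

Dolecki [21] showed that the decay of such values governs the minimal time of observability from a point. It also determines the order of flatness. The interpolation formula in the proof is that of the moment method [22].

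**Theorem 7.** *System (11) is flat of order $\sigma>1$ if and only if*

$$
\sigma\le2\qquad\text{and}\qquad|b_n|\ge e^{-Cn^{2/\sigma}}\ \text{ for some $C$ and all }n\ge1. \tag{12}
$$

*In particular, it is flat of order $2$ for almost every choice of the positions. Under (12), there is a flat output $y$ with values in $\mathbb R^m$ for which*

$$
u=Q(\partial_t)y,\qquad Q(s)=\Big(I+\frac{s\,\pi_1}{\lambda_1}\Big)\Big(I+\frac{s\,\pi_2}{\lambda_2}\Big)\cdots . \tag{13}
$$

*Here $\pi_n$ is the orthogonal projection onto the line spanned by $(b_nQ_{n-1}(-\lambda_n))^{\mathsf T}$, and $Q_{n-1}$ is the product of the first $n-1$ factors.*

*Proof.* Assume flatness. Condition (d), applied to $z_0=\phi_n$, gives $e^{-\lambda_nT}\le|b_n|e^{CT^{-\gamma}}$. The choice $T=n^{-2/(1+\gamma)}$ yields the lower bound in (12).

Apply the proof of Lemma 3 to $\Pi=I-\Phi D$ with $L(z,u)=u$. This choice of $L$ is allowed because $0$ is not an eigenvalue. With $z_n=\langle z,\phi_n\rangle$, the elements of $\ker D(s)$ satisfy

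$$
(s+\lambda_n)z_n=-b_nu .
$$

Thus $b_nV_0(-\lambda_n)=0$, and $\delta$ vanishes at every $-\lambda_n$. Since $\delta$ has $O(r^\rho)$ zeros in $|s|\le r$, we must have $\rho\ge1/2$. This proves (12).

Away from the eigenvalues, $L$ is bijective on $\ker D(s)$. Near $-\lambda_n$, holomorphic coordinates on $\ker D(s)$ are given by $z_n$ and the component of $u$ orthogonal to $b_n$. In these coordinates the determinant of $L$ has a simple zero. So $\det Q=\det(LP)$ has exactly the simple zeros $-\lambda_n$, and in Lemma 3 we have $a_n=-\lambda_n$. At the $n$th step we may take $v=b_nQ_{n-1}(-\lambda_n)$, which gives (13).

Conversely, assume (12). For $r\ge1$ and $f\in X$, put

$$
\hat u(s)=\sum_{\lambda_n\le2r}\langle f,\phi_n\rangle\frac{b_n^{\mathsf T}}{|b_n|^2}\,\frac{q(s)}{q'(-\lambda_n)(s+\lambda_n)},\qquad\hat z(s)=(s-A)^{-1}\big(f+B\hat u(s)\big).
$$

Since $b_n\hat u(-\lambda_n)=\langle f,\phi_n\rangle$ for $\lambda_n\le2r$, the function $\hat z$ has no pole in $|s|<2r$. Moreover, $D(s)(\hat z,\hat u)=f$.

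By (12) and the bound $|q(s)|\le Ce^{C\sqrt{|s|}}$, we have $\|\hat u\|\le e^{Cr^\rho}\|f\|$ on this disc. Choose a circle of radius between $r$ and $2r$ whose distance from the spectrum is bounded below independently of $r$. On it, the resolvent is $O(r)$ as an operator from $X_{-1}$ to $X$. The maximum principle then gives $\|(\hat z,\hat u)\|_W\le e^{Cr^\rho}\|f\|$ for $|s|<r$. Lemma 2 yields (b).

Finally, $\phi_n$ is a sinusoid of frequency $\sqrt{\lambda_n}$ and amplitude at least $1$. The set $\{x:|\phi_n(x)|<n^{-2}\}$ therefore has measure $O(n^{-2})$, and the zeros of all the $\phi_n$ form a countable set. By the Borel–Cantelli lemma, (12) holds with $\sigma=2$ for almost every $x_1$. $\square$

**Remark 5.** The control law of [1] is $u_j=q(\partial_t)y_j$. For $m=1$, the product in (13) equals $q/q(0)$. The basic output of [1] is then a flat output of order $\sigma$ exactly when (12) holds.

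For $m\ge2$, the basic outputs never form a flat output. Indeed, each function $y=e^{-\lambda_nt}v$, $v\in\mathbb R^m$, gives $u=0$ and a multiple of $e^{-\lambda_nt}\phi_n$, so that parametrization is not injective. Formula (13) supplies the coupling between the actuators that is needed.

### 5.2. A distributed actuator in any dimension

Let $\Omega\subset\mathbb R^d$ be a smooth, bounded, connected open set. Let $\omega$ be a nonempty smooth open set with $\overline\omega\subset\Omega$. Consider

$$
z_t-\Delta z=1_\omega u\ \text{ in }\Omega,\qquad z=0\ \text{ on }\partial\Omega . \tag{14}
$$

Here $W=Z\times L^2(\omega)$, with $Z=H^2(\Omega)\cap H^1_0(\Omega)$. Condition (d) holds with $\sigma=2$ [10, 11].

The temperature inside $\omega$ has freely assignable components, which we use to store the time derivatives that the flat output requires. This is a form of the linearization of operator functions in [23]. The negative statement below is related to the study of Volterra restrictions of the Laplacian by Biyarov [24].

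**Theorem 8.** *System (14) has a flat output of order $2$ of the form*

$$
y=\mathsf C_0(z|_\omega)+\mathsf C_1(z_t|_\omega),\qquad\mathsf C_0,\mathsf C_1\in\mathcal L(H^2(\omega),Y).
$$

*If $d\ge2$, it has no flat output, of any order, of the form $y=\mathsf Cz$ with $\mathsf C\in\mathcal L(Z,Y)$.*

*Proof.* *Step 1: reconstruction from $\omega$.* Write $\Phi=(F,G)$ in (b), so that $(s-\Delta)F-1_\omega G=I$. Regard $F$ as $L^2(\Omega)$-valued and transpose. Every trajectory then satisfies

$$
u=(\partial_t-\Delta)(z|_\omega),\qquad z=F^{\mathsf T}(\partial_t)1_\omega u-G^{\mathsf T}(\partial_t)(z|_\omega).
$$

Inserting these formulas in $z=\Delta^{-1}(z_t-1_\omega u)$ recovers $z$ as an element of $Z$. Hence $h=O(\partial_t)(z|_\omega)$ for some $O\in\mathcal O(H^2(\omega),W)$.

*Step 2: the free components.* Decompose $H^2(\omega)=\mathcal M\oplus H^2_0(\omega)$ orthogonally, and let $\pi$ be the projection onto the second summand. Define

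$$
L(z,u)=\pi(z|_\omega),\qquad E(s)w=(w,(s-\Delta)w),
$$

where $w\in H_0^2(\omega)$ is extended by zero. Then $DE=0$ and $LE=I$. Thus $\Pi'=(I-EL)(I-\Phi D)$ is a projection, and $\Pi'(\partial_t)$ fixes exactly the trajectories with $Lh=0$. By Lemmas 3 and 4, $\Pi'=P'R'$ and $R'P'=I_{Y'}$ for some $Y'$ and $P',R'\in\mathcal O$.

Every trajectory is therefore uniquely of the form

$$
h=P'(\partial_t)y'+E(\partial_t)w,
$$

with $y'$ and $w$ arbitrary. Write $z|_\omega=w_0+w$, where $w_0$ takes values in $\mathcal M$. Then $w_0$ is the restriction to $\omega$ of the state of $P'(\partial_t)y'$. By Step 1, $y'=S(\partial_t)w_0$ with $S=R'O|_{\mathcal M}$. Fix $K$ such that $\|S_n\|\le K^{n+1}/n!^2$.

*Step 3: the output.* Identify $H_0^2(\omega)$ isometrically with a countable orthogonal sum of copies of $\mathcal M$. Elements of $H^2(\omega)$ then become sequences $(w_0,w_1,\dots)$ in $\mathcal M$. With $\alpha_n=2K/n^2$, define

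$$
\mathsf N(w_0,w_1,\dots)=(0,\alpha_1w_0,\alpha_2w_1,\dots),\qquad
\mathsf S(w_0,w_1,\dots)=\sum_{n\ge0}\frac{S_nw_n}{\alpha_1\cdots\alpha_n}.
$$

The operator $\mathsf S$ is bounded, since its $n$th coefficient has norm at most $K2^{-n}$. Also $\|\mathsf N^n\|=(2K)^n/n!^2$. Thus $\Gamma(s)=(I-s\mathsf N)^{-1}$ belongs to $\mathcal O$, and $\mathsf S\Gamma(s)|_{\mathcal M}=S(s)$. Take $y=(y_0,y_1)$ with

$$
y_0=\mathsf S(z|_\omega),\qquad y_1=\pi(z|_\omega)-\mathsf N(z_t|_\omega).
$$

Then $(I-\partial_t\mathsf N)(z|_\omega)=w_0+y_1$, and consequently

$$
y'=y_0-\mathsf S\Gamma(\partial_t)y_1,\qquad w=\pi\Gamma(\partial_t)(w_0+y_1). \tag{15}
$$

The first formula determines $y'$, and hence $w_0$. The second determines $w$. So $h$ is obtained from $y$ by an element of $\mathcal O$.

Conversely, for arbitrary $y\in\mathcal G(\mathcal I;Y'\times H_0^2(\omega))$, the formulas (15) define a trajectory. The $\mathcal M$-component of $\Gamma(\partial_t)(w_0+y_1)$ is $w_0$, so this trajectory has $z|_\omega=\Gamma(\partial_t)(w_0+y_1)$. Its output is therefore $y$, which proves the first assertion.

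*Step 4: the time derivative cannot be omitted.* Let $d\ge2$ and suppose that $y=\mathsf Cz$ is a flat output. Put $\Omega'=\Omega\setminus\overline\omega$ and

$$
Z_s=\{z\in Z:\Delta z=sz\text{ in }\Omega'\}.
$$

The real and imaginary parts of $e^{st}z$, $z\in Z_s$, are states of trajectories. So $\mathsf C$ is injective on each $Z_s$. Constant outputs give constant trajectories, so $\mathsf C$ maps $Z_0$ onto $Y$.

Each $f\in L^2(\Omega')$ therefore determines a unique $z\in\ker\mathsf C$ with $-\Delta z=f$ in $\Omega'$, and $\|z\|_Z\le C\|f\|$. The operator $Vf=z|_{\Omega'}$ is compact on $L^2(\Omega')$. An eigenvalue $\lambda\ne0$ would give a nonzero element of $Z_{-1/\lambda}\cap\ker\mathsf C$. Hence $V$ is quasinilpotent.

Write $V=V_D+V_H$, where $V_D>0$ is the inverse of the Dirichlet operator $-\Delta$ on $\Omega'$. By Weyl's law, its eigenvalues are comparable to $n^{-2/d}$. The function $V_Hf$ is the harmonic extension of a trace in $H^{3/2}(\partial\Omega')$, and harmonic extension is bounded from $H^{-1/2}(\partial\Omega')$ to $L^2(\Omega')$. So $V_H$ factors through the embedding $H^{3/2}\subset H^{-1/2}$, and its singular values are $O(n^{-2/(d-1)})$. Note that $\operatorname{Im}V=\operatorname{Im}V_H$.

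Let $d\ge3$ and $p=d/2$. Matsaev's theorem [26, Ch. III] states that a compact quasinilpotent operator whose imaginary part lies in the Schatten class $\mathfrak S_p$, $1<p<\infty$, itself lies in $\mathfrak S_p$. Since $V_H\in\mathfrak S_p$, this gives $V_D\in\mathfrak S_p$, contradicting Weyl's law.

Let $d=2$. Krein's theorem [25, Ch. IV] states that if $V$ is compact and quasinilpotent and $\operatorname{Im}V$ is of trace class, then $n\nu_n^+$ and $n\nu_n^-$ have the same finite limit. Here $\nu_n^\pm$ are the decreasingly ordered moduli of the positive and negative eigenvalues of $\operatorname{Re}V$. But $\operatorname{Re}V=V_D+\operatorname{Re}V_H$, and Weyl's inequalities give $\nu_n^+\ge c/n$ for large $n$ and $\nu_n^-=O(n^{-2})$. This is again a contradiction. $\square$

## 6. Conclusion

For linear time-invariant systems on separable Hilbert spaces, flatness of Gevrey order $\sigma>1$ is equivalent to a Bézout identity of growth order $1/\sigma$. It is also equivalent to null controllability of Gevrey states at the cost $\exp(CT^{-1/(\sigma-1)})$, and, for analytic semigroups, to that of all states. The series method used in [1] is therefore not tied to one space dimension or to separable geometries.

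With finitely many inputs, the parametrization comes from a convergent matrix product, which is explicit for point actuators. With infinitely many inputs, our argument proves existence and is not a numerical algorithm. Time-varying and nonlinear systems, and parametrizations involving delays, are not covered.
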